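# Perturbed optimization without the Kadec property: a renorming theorem and an independence result

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Z$ be a closed, boundedly relatively weakly compact subset of a Banach space $X$. If the norm is Kadec, the problems of maximizing and minimizing $J(z)+\|x-z\|$ over $Z$ are known to be solvable for generic $x$, under the usual semicontinuity and growth conditions on $J$. We show that the same holds for a dense $G_\delta$-set of equivalent norms on $\ell_\infty$, $L_\infty[0,1]$ and $\ell_\infty/c_0$, although these spaces have no Kadec norm. More generally, it holds for such a set of norms on every nonseparable space with a fundamental biorthogonal system, provided that $Z$ is separable or $X$ has the Dunford–Pettis property. In these cases nearest points, and farthest points in bounded sets, are also generically unique. For separable $Z$, the exceptional set of the maximization problem is $\sigma$-porous. In the other direction, assuming Jensen's principle $\diamondsuit$, we construct a space $C(L)$ of density $\aleph_1$ in which, for every equivalent norm, some countable closed relatively weakly compact set has neither a nearest nor a farthest point from any point of some ball. Under Martin's Maximum no Banach space of density $\aleph_1$ behaves in this way.

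*Keywords:* Perturbed optimization problem; Farthest point; Nearest point; Kadec norm; Renorming; $\sigma$-Porous set; Independence

## 1. Introduction

Throughout, $X$ is a real Banach space and $Z\subseteq X$ is nonempty, norm closed and *boundedly relatively weakly compact*, which means that its bounded subsets are relatively weakly compact. Given $J:Z\to\mathbb R$ and $x\in X$, consider the problems

$$\sup_{z\in Z}\{J(z)+\|x-z\|\}\tag{1.1}$$

and

$$\inf_{z\in Z}\{J(z)+\|x-z\|\}.\tag{1.2}$$

As in [24], we call them $(x,J)$-sup and $(x,J)$-inf. For $J\equiv0$ they ask for a farthest and a nearest point.

The study of their solvability for most $x$ began with Stechkin [27], Edelstein [13] and Asplund [1]. Baranger [3] introduced the term $J$, with applications to optimal control. Surveys are given in [5,9].

For weakly compact $Z$ and weakly upper semicontinuous $J$, problem (1.1) is generically solvable in every norm [2,19]. When $Z$ is only norm closed, the known theorems use the geometry of the norm. In Kadec spaces, generic solvability was proved for nearest points by Lau [20] and by Borwein and Fitzpatrick [4], for (1.2) by Ni [22], and for (1.1) by Peng and Li [24]. Generic uniqueness is usually obtained from strict convexity, and the porosity theorems of [11,24] assume uniform convexity. In a reflexive space, the Kadec property is also necessary for the nearest point theorem, by a result of Konyagin [18].

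These results cannot be applied to a space containing $\ell_\infty$, even after a change of norm, since such a space has no equivalent Kadec norm [12, Section II.7]. The spaces $\ell_\infty/c_0$ and $\ell_\infty(\Gamma)$, with $\Gamma$ uncountable, do not even have a strictly convex norm [7,12]. This suggests the following question.

*Can every Banach space be renormed so that the conclusion of* [24, Theorem 2.1]*, and its counterpart for* (1.2)*, hold for all $Z$ and $J$?*

We prove that the answer is positive for a large class of spaces, and that for $C(K)$-spaces of density $\aleph_1$ it depends on the axioms of set theory.

- In Section 2 we treat nonseparable spaces with a weak\*-null family of $\operatorname{dens}X$ norm-one functionals. We find a dense $G_\delta$-set of norms, each of which works for all separable $Z$. The same norms work for all $Z$ if $X$ has the Dunford–Pettis property or contains $\ell_1(\operatorname{dens}X)$. This covers $\ell_\infty(\Gamma)$, $L_\infty[0,1]$, $\ell_\infty/c_0$ and the space of bounded operators on $\ell_2$.
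- In Section 3 we show that, for these norms and separable $Z$, the exceptional set of (1.1) is $\sigma$-porous.
- In Section 4 we use $\diamondsuit$ to construct a space $C(L)$ of density $\aleph_1$ on which every equivalent norm fails. By a theorem of Todorcevic [28], Martin's Maximum makes Section 2 applicable to all spaces of that density. The resulting independence is relative to the consistency of Martin's Maximum.

The closest renorming result is due to Jiménez Sevilla and Moreno [17]; see also [16]. Using Troyanski's method [30], they obtained norms that are locally uniformly rotund on the linear span of a biorthogonal system. A dense set of rotund points does not answer our question directly, because rotundity is needed at the vector $x-z$, and $z$ is selected by the problem. We attach the points of a dense set to the coordinates of an operator into $c_0(\Gamma)$, a device familiar from constructions of fundamental systems [16]. We then show that $z$ cannot cancel the coordinates attached to points near $x-z$. Topalova and Zlateva [29] perturb the norm to obtain well-posedness for a set given in advance. Here the norm is chosen before $Z$ and $J$.

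We write $\mathbf B(x,r)$ for a closed ball, $\mathbf B$ and $\mathbf B^*$ for the unit balls of $X$ and $X^*$, and $\overline A^{\,w}$ for the weak closure of $A$. The set $\mathcal N$ of equivalent norms, with the metric $\sup_{\mathbf B}|p-q|$, is a Baire space. For a seminorm $p$, put

$$Q_p(u,v)=2p(u)^2+2p(v)^2-p(u+v)^2\ \ge\ (p(u)-p(v))^2 .$$

**Definition 1.1.**

(i) A norm is *Kadec* if weakly convergent sequences on its unit sphere, with limit on the sphere, converge in norm.

(ii) A norm $p$ is *locally uniformly rotund* (LUR) *at* $u$ if $Q_p(u,u_n)\to0$ implies $u_n\to u$.

(iii) An operator is *completely continuous* if it maps weakly compact sets onto compact sets. The space $X$ has the *Dunford–Pettis property* if every weakly compact operator on $X$ is completely continuous. Every $C(K)$-space has this property.

(iv) Problem (1.1) or (1.2) is *well-posed in the generalized sense* if every optimizing sequence has a subsequence converging to a solution. It is *well-posed* if, in addition, the solution is unique.

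## 2. Existence

Our hypothesis on the space is a transfinite version of the conclusion of the Josefson–Nissenzweig theorem.

**Definition 2.1.** The space $X$ has *property* (JN) if there is a family $(f_\gamma)_{\gamma\in\Gamma}$ of norm-one functionals such that $|\Gamma|=\operatorname{dens}X$ and $(f_\gamma(x))_\gamma\in c_0(\Gamma)$ for every $x\in X$.

An infinite-dimensional space with a fundamental biorthogonal system has (JN). Indeed, after normalizing the functionals, the family $(f_\gamma(x))_\gamma$ has finite support for a dense set of $x$. Also, $X$ has (JN) if a quotient of the same density does.

We call (1.1) *admissible* if $J$ is upper semicontinuous and bounded above, and

$$J(z)+\|z\|\to-\infty\quad\text{as }\|z\|\to\infty,\ z\in Z.$$

The last condition is void for bounded $Z$, and it follows from the growth condition of [24]. We call (1.2) *admissible* if $J$ is lower semicontinuous and bounded below. These conditions refer to the norm in which the problem is posed.

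**Theorem 2.1.** *Let $X$ be a nonseparable Banach space with property* (JN)*. There is a dense $G_\delta$-set $\mathcal G\subseteq\mathcal N$ with the following property. Give $X$ any norm from $\mathcal G$, consider an admissible problem* (1.1) *or* (1.2)*, and suppose that one of the following holds:*

(a) $\operatorname{dens}Z<\operatorname{dens}X$;

(b) *$X$ has the Dunford–Pettis property;*

(c) *$X$ contains an isomorphic copy of $\ell_1(\operatorname{dens}X)$.*

*Then the problem is well-posed in the generalized sense for all $x$ in a dense $G_\delta$-subset of $X$. If $J\equiv0$, it is well-posed for these $x$. Moreover, condition* (c) *by itself implies* (JN).

**Remark 2.1.** For infinite $\Gamma$, the space $\ell_\infty(\Gamma)$ has density $2^{|\Gamma|}$ and contains $\ell_1(2^{|\Gamma|})$. Hence (c) holds for $\ell_\infty(\Gamma)$ and for every space of density $2^{\aleph_0}$ containing $\ell_\infty$. This gives the examples in the introduction.

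The usual norm of $\ell_\infty$ does not work. In that norm, the set $\{e_k+(-1)^k(1-1/k)e_1:k\ge2\}$ has no nearest and no farthest point from any $x\in\mathbf B(5e_1,1/2)$.

The proof of Theorem 2.1 uses three lemmas. The first is a pointwise form of Troyanski's construction [30], combined with the category argument of [14].

**Lemma 2.1.** *Let $\Gamma$ be infinite, let $(f_\gamma)_{\gamma\in\Gamma}\subseteq\mathbf B^*$ satisfy $(f_\gamma(x))_\gamma\in c_0(\Gamma)$ for all $x$, and let $(d_\gamma)_{\gamma\in\Gamma}\subseteq X$. Call $u\in X$* marked *if*

$$u\in\overline{\{d_\gamma:f_\gamma(u)\ne0\}}.\tag{2.1}$$

*There is a dense $G_\delta$-set of norms in $\mathcal N$, each of which is LUR at every marked point.*

**Proof.** Choose $g_\gamma\in\mathbf B^*$ with $g_\gamma(d_\gamma)=\|d_\gamma\|$, and put $h_\gamma(x)=\operatorname{dist}(x,\mathbb Rd_\gamma)$. If $x=\lambda d_\gamma+e$, then $\|\lambda d_\gamma\|\le|g_\gamma(x)|+\|e\|$. Therefore

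$$\|x\|\le|g_\gamma(x)|+2h_\gamma(x).\tag{2.2}$$

For finite $A\subseteq\Gamma$ and $k,m\ge1$, define seminorms by

$$p_{A,k}^2=\sum_{\gamma\in A}\Big(f_\gamma^2+\frac{g_\gamma^2+h_\gamma^2}{k}\Big),\qquad N_{m,k}=\sup_{|A|=m}p_{A,k}.$$

Since $N_{m,k}^2\le3m\|\cdot\|^2$, the formula

$$r^2=\|\cdot\|^2+\sum_{m,k}2^{-m-k}N_{m,k}^2$$

defines an equivalent norm.

Let $u$ be marked and suppose that $Q_r(u,u_n)\to0$. Given $\varepsilon>0$, choose $\gamma_0$ with $a:=|f_{\gamma_0}(u)|>0$ and $\|u-d_{\gamma_0}\|<\varepsilon$. The set $A_0=\{\gamma:|f_\gamma(u)|\ge a\}$ is finite, and $b:=\sup_{\gamma\notin A_0}|f_\gamma(u)|<a$. Put $m=|A_0|$, choose $k$ with $2m\|u\|^2/k<(a^2-b^2)/2$, and write $N=N_{m,k}$. Then

$$p_{A,k}(u)^2\le N(u)^2-(a^2-b^2)/2\quad\text{whenever }|A|=m,\ A\ne A_0.\tag{2.3}$$

Take $A_n$ of cardinality $m$ with $p_{A_n,k}(u+u_n)^2\ge N(u+u_n)^2-1/n$. We have

$$Q_N(u,u_n)+\frac1n\ge2\big(N(u)^2-p_{A_n,k}(u)^2\big)+Q_{p_{A_n,k}}(u,u_n).$$

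The left side tends to zero, and both terms on the right are nonnegative. By (2.3), $A_n=A_0$ for large $n$. It follows that $g_{\gamma_0}(u_n-u)\to0$ and $h_{\gamma_0}(u_n)\to h_{\gamma_0}(u)<\varepsilon$. Now (2.2) gives $\limsup\|u_n-u\|\le4\varepsilon$. Thus $r$ is LUR at $u$.

Let $\mathcal G_k$ consist of those $q\in\mathcal N$ for which

$$\sup_{\mathbf B}\big|q^2-p^2-r^2/j\big|<1/j^2\quad\text{for some }p\in\mathcal N\text{ and some integer }j\ge k.$$

Each $\mathcal G_k$ is open and dense. Let $q\in\bigcap_k\mathcal G_k$ and $Q_q(u,u_n)\to0$. Then $\{u_n\}$ is bounded. Hence, for arbitrarily large $j$,

$$Q_r(u,u_n)\le jQ_q(u,u_n)+C/j,$$

where $C$ does not depend on $j$ or $n$. So $Q_r(u,u_n)\to0$, and $q$ is LUR at every marked point. □

To treat both problems together, put $\sigma=1$ for (1.1) and $\sigma=-1$ for (1.2). For an admissible problem and $\tau>0$, set

$$V(x)=\sup_{z\in Z}\sigma\big(J(z)+\|x-z\|\big),$$

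$$Z(x,\tau)=\big\{z\in Z:\sigma\big(J(z)+\|x-z\|\big)>V(x)-\tau\big\}.$$

The function $V$ is finite and $1$-Lipschitz. Each $Z(x,\tau)$ is bounded, hence relatively weakly compact, and

$$Z(y,\tau)\subseteq Z(x,\tau+2\|x-y\|).\tag{2.4}$$

Every norm cluster point of an optimizing sequence is a solution.

The next two lemmas hold in any norm. The first is the argument of [4,20,24], written for both signs.

**Lemma 2.2.** *For each $n$, the set*

$$H_n=\Big\{x:\ \sup_{z\in Z(x,\tau)}\big(\|x-z\|-x^*(x-z)\big)<\tfrac1n\ \text{ for some }x^*\in\mathbf B^*,\ \tau>0\Big\}$$

*is open and dense in $X$.*

**Proof.** Openness follows from (2.4).

Fix $x_0\in X$ and put $K=\overline{Z(x_0,3)}^{\,w}\cup\{x_0\}$. Since $K$ is weakly compact, there are a reflexive space $R$ and a bounded operator $S:R\to X$ with $S(\mathbf B_R)\supseteq K$ [10]. A continuous function on a reflexive space is Fréchet superdifferentiable on a dense set [6]. We may therefore take $x=Sv$ arbitrarily close to $x_0$, with $\|x-x_0\|\le1$, and $v^*\in R^*$ such that

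$$V(x+Sh)\le V(x)+v^*(h)+o(\|h\|)\quad\text{as }h\to0.$$

Since $V$ is $1$-Lipschitz, $|v^*(h)|\le\|Sh\|$ for all $h$. By the Hahn–Banach theorem, $v^*=y^*\circ S$ for some $y^*\in\mathbf B^*$.

The set $x-K$ lies in the image of a bounded subset of $R$. Hence there is $t\in(0,1)$ such that

$$V\big(x+\sigma t(x-z)\big)\le V(x)+\sigma t\,y^*(x-z)+\frac t{3n}\qquad(z\in K).$$

Put $\tau=t/(3n)$. If $z\in Z(x,\tau)$, then $z\in K$ by (2.4), and

$$V\big(x+\sigma t(x-z)\big)\ge\sigma J(z)+\sigma(1+\sigma t)\|x-z\|>V(x)-\tau+t\|x-z\|.$$

Thus $\|x-z\|-\sigma y^*(x-z)\le2/(3n)$, and $x\in H_n$. □

The next lemma is an instance of the minimal usco argument of [8]. A set-valued map is *usco* if it is upper semicontinuous and has nonempty compact values.

**Lemma 2.3.** *There are a dense $G_\delta$-set $D\subseteq X$ and a norm continuous map $\zeta:D\to X$ such that $\zeta(x)\in\overline{Z(x,\tau)}^{\,w}$ for all $x\in D$ and $\tau>0$.*

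**Proof.** The sets $E(x)=\bigcap_{\tau>0}\overline{Z(x,\tau)}^{\,w}$ are nonempty and weakly compact. A weakly open set containing $E(x)$ contains some $\overline{Z(x,\tau)}^{\,w}$. By (2.4), it contains $E(y)$ whenever $\|y-x\|<\tau/4$. So $E$ is usco from $X$ into $(X,\text{weak})$, and by Zorn's lemma it contains a minimal usco map $M$.

Let $U$ be a nonempty open set of diameter at most $1$. By (2.4), $M(U)$ lies in a weakly compact set. Every nonempty subset of a weakly compact set has nonempty relatively weakly open subsets of arbitrarily small diameter [21]. Choose a weakly open $O$ such that $M(U)\cap O$ is nonempty and has diameter less than $1/n$.

Some $x\in U$ satisfies $M(x)\subseteq O$. Otherwise, replacing $M(x)$ by $M(x)\setminus O$ for $x\in U$ would give a smaller usco map. Hence $M(U')\subseteq O$ for some nonempty open $U'\subseteq U$.

Consequently, the union $D_n$ of all open sets whose image under $M$ has diameter less than $1/n$ is dense. On $D=\bigcap_nD_n$ the map $M$ is single-valued and norm continuous. □

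**Proof of Theorem 2.1.** Put $\kappa=\operatorname{dens}X$ and $\Gamma=\kappa\times\mathbb N$, and let $(f_\gamma)_{\gamma\in\Gamma}$ be as in Definition 2.1.

If (c) holds, we choose this family as follows. Let $(e_\gamma)\subseteq X$ be equivalent to the basis of $\ell_1(\Gamma)$. Let $r_\gamma$ be the coordinate functions on $\{-1,1\}^\Gamma$, with its product probability $\nu$. Since $L_\infty(\nu)$ is injective, $e_\gamma\mapsto r_\gamma$ extends to a bounded operator $S:X\to L_\infty(\nu)$. The functionals $x\mapsto\int r_\gamma\,Sx\,d\nu$ have norms between two positive constants, and we take $f_\gamma$ to be their normalizations. Bessel's inequality gives $(f_\gamma(x))_\gamma\in\ell_2(\Gamma)$, which proves that (c) implies (JN). In this case the operator $x\mapsto(f_\gamma(x))_\gamma$ is completely continuous, because it factors through the inclusion $L_\infty(\nu)\to L_2(\nu)$ and $L_\infty(\nu)$ has the Dunford–Pettis property.

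For $\alpha<\kappa$, define

$$T_\alpha:X\to c_0,\qquad T_\alpha x=(f_{\alpha,n}(x))_n.$$

No $T_\alpha$ is compact, since $\|f_{\alpha,n}\|$ does not tend to zero. Choose $(d_\alpha)_{\alpha<\kappa}$ so that every nonempty open subset of $X$ contains $d_\alpha$ for $\kappa$ many indices $\alpha$. Let $\mathcal G$ be given by Lemma 2.1, with $d_{\alpha,n}=d_\alpha$. Thus $u$ is marked exactly when $u\in\overline{\{d_\alpha:T_\alpha u\ne0\}}$.

From now on, $\|\cdot\|$ is a norm in $\mathcal G$, and an admissible problem satisfying (a), (b) or (c) is fixed.

*Step 1.* Let $K$ be the weak closure of a nonempty bounded subset of $Z$. We claim that every nonempty open set contains some $d_\alpha$ for which the closed set $T_\alpha^{-1}(T_\alpha K)$ has empty interior.

In case (a), each $z$ satisfies $T_\alpha z\ne0$ for only countably many $\alpha$. So all but fewer than $\kappa$ of the operators $T_\alpha$ vanish on $Z$. For those that do, $T_\alpha^{-1}(T_\alpha K)$ is the proper subspace $\ker T_\alpha$.

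In cases (b) and (c), every $\alpha$ works. Suppose that $T_\alpha K$ contains the image of a ball. Then $T_\alpha$ is weakly compact, and in either case it is completely continuous. Hence $T_\alpha K$ is compact. So $T_\alpha$ is compact, a contradiction.

*Step 2.* Take $D$ and $\zeta$ from Lemma 2.3, and put $u(x)=x-\zeta(x)$. The sets

$$O_n=\big\{x\in D:\ T_\alpha u(x)\ne0\text{ and }\|u(x)-d_\alpha\|<1/n\text{ for some }\alpha\big\}$$

are open in $D$. We show that they are dense.

Let $x_0\in D$. Let $U$ be an open ball about $x_0$, of radius at most $1$ and so small that $\|u(x)-u(x_0)\|<1/(2n)$ on $U\cap D$. By (2.4),

$$\zeta(U\cap D)\subseteq K:=\overline{Z(x_0,3)}^{\,w}.$$

By Step 1, there is $\alpha$ with $\|d_\alpha-u(x_0)\|<1/(2n)$ such that $T_\alpha^{-1}(T_\alpha K)$ is nowhere dense. Any $x\in U\cap D$ outside this set has $T_\alpha x\ne T_\alpha\zeta(x)$, and so belongs to $O_n$.

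*Step 3.* Let $x$ belong to the dense $G_\delta$-set $\bigcap_n(O_n\cap H_n)$. Then $u=u(x)$ is nonzero and marked, so the norm is LUR at $u$.

Let $\{z_k\}$ be an optimizing sequence and put $u_k=x-z_k$. Fix $n$, and take $x^*$ and $\tau$ from the definition of $H_n$. The set

$$\{v\in X:\|v\|-x^*(v)\le1/n\}\tag{2.5}$$

is weakly closed and contains $x-Z(x,\tau)$. It therefore contains $u$ and all but finitely many $u_k$.

Pass to a subsequence along which $\|u_k\|\to\rho$. If $\rho=0$, then $u_k\to0$. If $\rho>0$, put $v_k=\|u\|u_k/\|u_k\|$. By (2.5),

$$\liminf_k\|u+v_k\|\ge2\|u\|-\frac1n-\frac{\|u\|}{n\rho}.$$

Since $n$ is arbitrary and $\|v_k\|=\|u\|$, we obtain $v_k\to u$. In both cases

$$z_k\to x-\rho\,u/\|u\|.$$

This proves well-posedness in the generalized sense. If $J\equiv0$, then $\rho=|V(x)|$ for every optimizing sequence, so all of them converge to the same point. □

## 3. Porosity

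We use porosity in the same sense as [11,24].

**Definition 3.1.** A set $P\subseteq X$ is *porous* if there are $t\in(0,1]$ and $r_0>0$ such that, for all $x\in P$ and $0<r\le r_0$, the ball $\mathbf B(x,r)$ contains a ball of radius $tr$ disjoint from $P$. A countable union of porous sets is *$\sigma$-porous*.

**Theorem 3.1.** *Let $X$ be nonseparable with property* (JN)*, and give it a norm from the set $\mathcal G$ constructed in the proof of Theorem* 2.1*. Let $Z$ be separable and let* (1.1) *be admissible. Then $(x,J)$-sup is well-posed in the generalized sense for all $x$ outside a $\sigma$-porous set. If $J\equiv0$, it is well-posed for these $x$.*

Weakly compact subsets of $\ell_\infty$ and $L_\infty[0,1]$ are separable, so in these two spaces the restriction on $Z$ is automatic.

Let $Y$ be the closed linear span of $Z$. The function $V$ is now convex. For $\tau\ge0$, put

$$\partial_\tau V(x)=\{x^*\in X^*:V(y)\ge V(x)+x^*(y-x)-\tau\text{ for all }y\}\subseteq\mathbf B^*.$$

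Let $K_m$ be the weak closure of $\{0\}\cup\pm(Z\cap m\mathbf B)$, and put $|x^*|_m=\sup_{K_m}|x^*|$. Part (ii) of the next lemma adapts an argument of Preiss and Zajíček [25].

**Lemma 3.1.** *Under the hypotheses of Theorem* 3.1*, the following hold for all $x$ outside a $\sigma$-porous set:*

(i) *every point of $x+Y$ is marked;*

(ii) *for each $m$, the $|\cdot|_m$-diameter of $\partial_\tau V(x)$ tends to zero as $\tau\downarrow0$.*

**Proof.** (i) Let $\{y_i\}$ be dense in $Y$. Let $P_{i,n}$ be the set of $x$ for which no $\alpha$ satisfies

$$T_\alpha|_Y=0,\qquad T_\alpha x\ne0,\qquad\|x+y_i-d_\alpha\|<1/n.$$

All but countably many $T_\alpha$ vanish on $Y$. Given $x$, we may therefore choose $\alpha$ with $T_\alpha|_Y=0$ and $\|x+y_i-d_\alpha\|<1/(2n)$. Then $P_{i,n}\cap\mathbf B(x,1/(2n))$ lies in $\ker T_\alpha$, hence in a closed hyperplane. Every ball of radius $r$ contains a ball of radius $r/4$ missing a given closed hyperplane, so $P_{i,n}$ is porous. Assertion (i) holds outside $\bigcup_{i,n}P_{i,n}$.

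(ii) Fix $m$. The set $K_m$ is weakly compact and lies in a separable space, so it is weakly metrizable. Hence $C(K_m)$ is separable, and there is a $|\cdot|_m$-dense sequence $\{x_j^*\}$ in $X^*$. Let $P'_{m,n,j}$ be the set of $x$ such that

- some $x^*\in\partial_0V(x)$ satisfies $|x^*-x_j^*|_m<1/n$, and
- for every $\tau>0$, some $x^*\in\partial_\tau V(x)$ satisfies $|x^*-x_j^*|_m>2/n$.

Assertion (ii) holds outside the union of these sets, so it suffices to show that each is porous.

Let $x\in P'_{m,n,j}$ and $s>0$, and put $\tau=s/(2n)$. Choose $x^*\in\partial_\tau V(x)$ and $v\in K_m$ with $(x^*-x_j^*)(v)>2/n$. Suppose that $y=x+sv+h$ belongs to $P'_{m,n,j}$, and take $y^*\in\partial_0V(y)$ with $|y^*-x_j^*|_m<1/n$. Then

$$y^*(y-x)\ge V(y)-V(x)\ge x^*(y-x)-\tau.$$

Hence $s/n<s(x^*-y^*)(v)\le\tau+2\|h\|$, which gives $\|h\|>s/(4n)$. Thus $\mathbf B(x+sv,s/(4n))$ misses $P'_{m,n,j}$, and it lies in $\mathbf B(x,(m+1)s)$. □

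**Proof of Theorem 3.1.** Let $x$ satisfy (i) and (ii), and let $\{z_k\}$ be a maximizing sequence. It lies in some $K_m$. Passing to a subsequence, assume that $z_k\to z\in K_m$ weakly.

Choose $z_k^*\in\mathbf B^*$ with $z_k^*(x-z_k)=\|x-z_k\|$. Since $V(y)\ge J(z_k)+z_k^*(y-z_k)$ for all $y$, we have $z_k^*\in\partial_{\tau_k}V(x)$ with $\tau_k\to0$. Fix $x^*\in\partial_0V(x)$. By (ii), $|z_k^*-x^*|_m\to0$, and so $z_k^*(z-z_k)\to0$. Therefore

$$\limsup_k\|x-z_k\|=\limsup_kz_k^*(x-z)\le\|x-z\|.$$

Together with weak lower semicontinuity of the norm, this gives $Q_{\|\cdot\|}(x-z,x-z_k)\to0$. By (i), the norm is LUR at $x-z$, so $z_k\to z$.

Now let $J\equiv0$, and let $z,z'$ be farthest points from $x$. Choose $x^*,y^*\in\mathbf B^*$ norming $x-z$ and $x-z'$, respectively. Both belong to $\partial_0V(x)$, so by (ii) they agree on $Z$. The inequality $x^*(x-z)\ge y^*(x-z)$ gives $x^*(x)\ge y^*(x)$, and symmetry gives equality. Thus $x^*$ norms both $x-z$ and $x-z'$. These vectors have the same norm, and the norm is LUR at $x-z$. Hence $z=z'$. □

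## 4. Nonexistence and independence

Jensen's principle $\diamondsuit$ asserts that there are sets $S_\delta\subseteq\delta$, for $\delta<\omega_1$, such that $\{\delta:S\cap\delta=S_\delta\}$ is stationary for every $S\subseteq\omega_1$. It is consistent with ZFC. We identify each ordinal with the set of its predecessors.

**Theorem 4.1.** *Assume $\diamondsuit$. There is a scattered compact space $L$ with $\operatorname{dens}C(L)=\aleph_1$ such that, for every equivalent norm on $C(L)$, there is a nonempty open set $U$ with the following properties:*

(i) *some countable, closed, relatively weakly compact set has neither a nearest nor a farthest point from any $x\in U$;*

(ii) *there are two distinct points that are equidistant from every $x\in U$.*

The construction is of Ostaszewski's type [23]. For earlier uses of such compact spaces in renorming theory, notably Kunen's space, see [16,17].

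Let $\Lambda$ be the set of nonzero countable limit ordinals. A *pattern* assigns to each $\alpha\in\Lambda$

- a *colour* $c_\alpha\in\omega\times[\alpha]^{<\omega}$, and
- two disjoint finite sets $A_\alpha^+,A_\alpha^-\subseteq[\alpha,\omega_1)$.

Here $[\alpha]^{<\omega}$ is the family of finite subsets of $\alpha$.

**Lemma 4.1.** *Assume $\diamondsuit$. There is a locally compact Hausdorff topology on $\omega_1$ such that:*

(i) *every ordinal is an open set, and every point not of the form $\delta$ or $\delta+1$ with $\delta\in\Lambda$ is isolated;*

(ii) *for every pattern there is $\delta\in\Lambda$ such that, for all neighbourhoods $U^+$ of the point $\delta$ and $U^-$ of the point $\delta+1$, some $\alpha\in\Lambda\cap\delta$ satisfies*

$$c_\alpha=c_\delta,\qquad A_\alpha^+\subseteq U^+,\qquad A_\alpha^-\subseteq U^-.$$

**Proof.** A *$\delta$-pattern* is defined like a pattern, but with domain $\Lambda\cap\delta$ and with all $A_\alpha^\pm\subseteq\delta$. By the usual coding of finite sequences of ordinals, $\diamondsuit$ gives $\delta$-patterns $\pi_\delta$, for $\delta\in\Lambda$, such that every pattern restricts to $\pi_\delta$ for stationarily many $\delta$.

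We define locally compact Hausdorff topologies on the ordinals up to $\omega_1$ by recursion, so that each is an open subspace of the later ones. At limit stages we take the union of the earlier topologies as a base. The points required to be isolated in (i) are added as isolated points. It remains to add the points $\delta$ and $\delta+1$ to the space $\delta$, for $\delta\in\Lambda$.

Call a colour *cofinal* if $\pi_\delta$ takes it on a cofinal subset of $\delta$. If there is no cofinal colour, make both new points isolated. Otherwise, since there are only countably many colours, we may choose $\alpha_n\uparrow\delta$ in $\Lambda\cap\delta$ so that, for the data of $\pi_\delta$,

- every cofinal colour equals $c_{\alpha_n}$ for infinitely many $n$, and
- $A_{\alpha_n}^\pm\subseteq\alpha_{n+1}$ for all $n$.

The sets $A^\pm=\bigcup_nA^\pm_{\alpha_n}$ are disjoint. Each compact subset of the space $\delta$ is contained in a smaller ordinal, and so meets $A^+\cup A^-$ in a finite set.

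Being countable, locally compact and Hausdorff, the space $\delta$ is zero-dimensional and has a partition into compact open sets. After subdividing, we may assume that no member of the partition meets both $A^+$ and $A^-$. Let $W^\pm$ be the union of the members meeting $A^\pm$. These are disjoint clopen subsets of $\delta$. As basic neighbourhoods of the new points, take

$$\{\delta\}\cup(W^+\setminus C)\qquad\text{and}\qquad\{\delta+1\}\cup(W^-\setminus C),$$

where $C$ runs through the compact open subsets of $\delta$. These neighbourhoods are compact, and the enlarged space is Hausdorff. This completes the recursion, and (i) holds.

To verify (ii), fix a pattern, and call $\{\alpha\in\Lambda:c_\alpha=c\}$ the *class* of $c$. There is a closed unbounded set of $\delta\in\Lambda$ such that, for every $c\in\omega\times[\delta]^{<\omega}$,

- if the class of $c$ is countable, it is contained in $\delta$;
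- if the class of $c$ is uncountable, its intersection with $\delta$ is cofinal in $\delta$.

Choose such a $\delta$ at which the pattern restricts to $\pi_\delta$. The class of $c_\delta$ contains $\delta$, so it is not contained in $\delta$. Hence $c_\delta$ is a cofinal colour, and $c_{\alpha_n}=c_\delta$ for infinitely many $n$. For each compact $C\subseteq\delta$, we have $A^\pm_{\alpha_n}\subseteq W^\pm\setminus C$ for all large $n$. This proves (ii). □

Let $L=\omega_1\cup\{\infty\}$ be the one-point compactification of this space. It has weight $\aleph_1$, so $\operatorname{dens}C(L)=\aleph_1$. It is scattered, since the least ordinal of a subset is isolated in that subset. Hence $C(L)^*=\ell_1(L)$ [26].

For $\alpha\in\Lambda$, choose disjoint compact open neighbourhoods of the points $\alpha$ and $\alpha+1$ inside the ordinal $\alpha+2$. Let $w_\alpha$ be the difference of their indicator functions. Then

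$$\|w_\alpha\|_\infty=1,\qquad w_\alpha(\alpha)=1,\qquad w_\alpha(\alpha+1)=-1,\qquad w_\alpha=0\text{ on }[\alpha+2,\omega_1).$$

Put $U_\alpha=\{y\in C(L):\|y-w_\alpha\|_\infty<1/4\}$.

**Lemma 4.2.** *For every equivalent norm $p$ on $C(L)$ there is $\alpha\in\Lambda$ such that $p(y)=p(y')$ whenever $y,y'\in U_\alpha$ and $y-y'$ vanishes outside $[\alpha+2,\omega_1)$.*

**Proof.** We may assume that $p\le\|\cdot\|_\infty$, so that all subgradients of $p$ have $\ell_1$-norm at most $1$. It suffices to find $\alpha$ such that every subgradient of $p$ at a point of $U_\alpha$ vanishes on $[\alpha+2,\omega_1)$. The subgradient inequality at $y$ and at $y'$ then gives $p(y)=p(y')$.

Suppose that there is no such $\alpha$. For each $\alpha\in\Lambda$, choose $y_\alpha\in U_\alpha$, a subgradient $\mu_\alpha$ of $p$ at $y_\alpha$, a point $\gamma_\alpha\in[\alpha+2,\omega_1)$ and a positive integer $m_\alpha$ with

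$$|\mu_\alpha(\gamma_\alpha)|\ge24/m_\alpha.$$

Choose a finite set $F_\alpha\subseteq L$ containing $\alpha$, $\alpha+1$, $\gamma_\alpha$ and $\infty$, such that

$$\sum_{\gamma\notin F_\alpha}|\mu_\alpha(\gamma)|<1/m_\alpha.$$

Write $R_\alpha=F_\alpha\cap\alpha$ and $G_\alpha=F_\alpha\cap[\alpha+2,\omega_1)$.

We define a pattern by

$$A_\alpha^+=\{\alpha\}\cup\{\gamma\in G_\alpha:\mu_\alpha(\gamma)\ge0\},\qquad A_\alpha^-=\{\alpha+1\}\cup\{\gamma\in G_\alpha:\mu_\alpha(\gamma)<0\},$$

and $c_\alpha=(n_\alpha,R_\alpha)$. Here $n_\alpha$ codes the following finite list of integers:

- the number $m_\alpha$;
- the integer part of $m_\alpha p(y_\alpha)$;
- the integer parts of $m_\alpha y_\alpha(\gamma)$, where $\gamma$ runs through $R_\alpha$ in increasing order and then through $\alpha$, $\alpha+1$, $\infty$.

Take $\delta$ from Lemma 4.1(ii), and put $\varepsilon=1/m_\delta\le1/24$. Since $y_\delta$ is continuous, there is $\alpha$ with $c_\alpha=c_\delta$ such that

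$$|y_\delta-y_\delta(\delta)|<\varepsilon\text{ on }A_\alpha^+,\qquad|y_\delta-y_\delta(\delta+1)|<\varepsilon\text{ on }A_\alpha^-.\tag{4.1}$$

Let $h=y_\delta-y_\alpha$. Equality of the colours and (4.1) give

$$|h|<2\varepsilon\quad\text{on }R_\alpha\cup\{\alpha,\alpha+1,\infty\}.$$

On $G_\alpha$ we have $|y_\alpha|<1/4$, while $y_\delta(\delta)>3/4$ and $y_\delta(\delta+1)<-3/4$. So (4.1) gives

$$\mu_\alpha(\gamma)h(\gamma)\ge|\mu_\alpha(\gamma)|/4\qquad(\gamma\in G_\alpha).$$

Finally, $\|h\|_\infty\le3$. Summing over $G_\alpha$, $F_\alpha\setminus G_\alpha$ and $L\setminus F_\alpha$, we obtain

$$\langle\mu_\alpha,h\rangle\ge\tfrac14|\mu_\alpha(\gamma_\alpha)|-2\varepsilon-3\varepsilon\ge\varepsilon.$$

On the other hand, $\mu_\alpha$ is a subgradient at $y_\alpha$ and the colours agree, so

$$\langle\mu_\alpha,h\rangle\le p(y_\delta)-p(y_\alpha)<\varepsilon.$$

This is a contradiction. □

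**Proof of Theorem 4.1.** Let $p$ be an equivalent norm, scaled so that $p\le\|\cdot\|_\infty$. Take $\alpha$ from Lemma 4.2, and put

$$w=w_\alpha,\qquad\rho=p(w)/12,\qquad U=\{x:\|x-w\|_\infty<\rho\}.$$

Let $e_k$, for $k\ge1$, be the indicator function of the isolated point $\alpha+1+k$. Since $3\rho\le1/4$, Lemma 4.2 gives

$$p(x-sw-\rho e_k)=p(x-sw)\qquad(x\in U,\ |s|\le\rho).\tag{4.2}$$

Taking $s=0$ proves (ii), for the points $0$ and $\rho e_1$.

For $x\in U$, the function $s\mapsto p(x-sw)$ is strictly decreasing on $[-\rho,\rho]$. Indeed, if $\mu$ is a subgradient of $p$ at $y=x-sw$, then

$$\langle\mu,w\rangle\ge p(y)-p(y-w)\ge p(w)-2p(y-w)\ge p(w)-4\rho>0.$$

Now put $s_k=(-1)^k(1-1/k)\rho$ and

$$Z=\{s_kw+\rho e_k:k\ge1\}.$$

Distinct points of $Z$ are at least $\rho$ apart in the supremum norm, so $Z$ is closed. It is relatively weakly compact because $e_k\to0$ weakly. By (4.2), the distance from $x\in U$ to the $k$th point of $Z$ is $p(x-s_kw)$. The sequence $\{s_k\}$ has neither a largest nor a smallest term. Hence these distances have neither a minimum nor a maximum, which proves (i). □

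Todorcevic [28] proved that, under Martin's Maximum, every Banach space of density $\aleph_1$ has a quotient with a Schauder basis of length $\omega_1$; see also [16, Chapter 4]. Such a basis and its coordinate functionals form a fundamental biorthogonal system. Thus Martin's Maximum implies that every Banach space of density $\aleph_1$ has (JN). Theorems 2.1 and 4.1 now give the following.

**Corollary 4.1.** *Each of the following statements is true under Martin's Maximum and false under $\diamondsuit$.*

(i) *Every $C(K)$-space of density $\aleph_1$ has an equivalent norm in which every admissible problem* (1.1) *is solvable for a dense set of $x$.*

(ii) *Every Banach space of density $\aleph_1$ has an equivalent norm in which every admissible problem* (1.1) *with separable $Z$ is solvable for a dense set of $x$.*

(iii) *Every Banach space of density $\aleph_1$ has an equivalent norm in which, for each nonempty compact set, the points having a unique nearest point in it are dense.*

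*The same holds with* (1.2) *in place of* (1.1)*, and with "residual" in place of "dense".*

Martin's Maximum is consistent relative to a supercompact cardinal [15]. Under that consistency assumption, all these statements are independent of ZFC.

**Remark 4.1.** Under $\diamondsuit$, conditions (a)–(c) cannot simply be omitted from Theorem 2.1. Let $H=\ell_2(\omega_1)$. The space $X=C(L)\oplus H$ has (JN). Given an equivalent norm on $X$, apply Theorem 4.1 to the quotient norm on $X/H=C(L)$, obtaining $Z$ and $U$. Then $Z+H$ is closed and boundedly relatively weakly compact, and it has no nearest point from any point of $U+H$.

We do not know whether a space of larger density with the properties in Theorem 4.1 can be constructed in ZFC alone.
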